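# The Consistency Boundary of AIC in High-Dimensional Logistic Regression with Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multivariate linear regression, a growing number of responses can make AIC consistent, and the region where this happens is known. We determine the corresponding boundary for binary responses, whose likelihood has no closed form. The predictors are normal with arbitrary covariance, and their number $k$ satisfies $k/n\to\alpha\in[0,\infty)$. The true model has size $o(n/\log n)$. The responses are weakly dependent, have bounded intercepts and signal strengths, and their number grows faster than $\log n$ but subexponentially. For the criterion with penalty $a$ per parameter we find an explicit threshold $a_*$. Below it, the selected model contains a number of spurious variables of order $n$. Above it, the rule does not over-specify, and it is strongly consistent under a signal condition that is sharp for a fixed true model. The statement above the threshold is proved for subexponential candidate families. It is also proved for all $2^k$ subsets when no single direction of the predictor space drives a positive fraction of the responses. Without that restriction, any $a>7/2$ prevents over-specification, and no constant below $4\log2$ does so in general. Unlike in the linear model, the boundary depends on the signal: for every $\alpha>0$, sufficiently strong signals make AIC inconsistent.

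*MSC2020 subject classifications:* Primary 62J12; secondary 62F12, 60B20

*Keywords:* AIC; BIC; Strong consistency; Logistic regression; Multi-response regression; Best subset selection

## 1. Introduction

Suppose that $p$ binary responses and $k$ predictors are recorded on each of $n$ units. We consider the model

$$
\mathbb P(y_{il}=1\mid x_i)=\sigma(\mu_l+x_i'\theta_l),\qquad \sigma(x)=\frac{e^x}{1+e^x},\qquad i\le n,\ l\le p. \tag{1.1}
$$

The aim is to find the nonzero rows of $\Theta=(\theta_1,\dots,\theta_p)$. Let $X=(x_1,\dots,x_n)'$. For $j\subset\{1,\dots,k\}$, let $V_j$ be the span of the vector $\mathbf 1$ and the columns of $X$ indexed by $j$. With $\ell(y,x)=\log(1+e^x)-yx$, the deviance and the information criterion of model $j$ are

$$
\mathcal D_j=2\sum_{l=1}^p\inf_{v\in V_j}\sum_{i=1}^n\ell(y_{il},v_i),\qquad \mathrm{IC}_j=\mathcal D_j+ap(|j|+1). \tag{1.2}
$$

The infimum keeps the criterion defined when the data are separable. The choice $a=2$ gives AIC (Akaike, 1973), and $a=\log n$ gives BIC (Schwarz, 1978). The selected model $\hat j$ minimizes (1.2) over a nonrandom family $J$.

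For normal linear regression, Fujikoshi et al. (2014) and Yanagihara et al. (2015) discovered that $C_p$ and AIC can be consistent when $p$ is proportional to $n$. Bai et al. (2022) removed normality and allowed $k/n\to\alpha$ and $p/n\to c$ with $\alpha+c<1$. For a fixed true model and polynomially many candidates, they showed that the sign of an explicit function of $(\alpha,c)$ decides whether AIC over-specifies. Knock-one-out rules are treated in Bai et al. (2023). These results rest on determinant and resolvent identities for the residual covariance matrix, which have no counterpart for (1.2).

For a single binary response, consistency has been proved for diverging penalties (Chen and Chen, 2012; Fan and Tang, 2013). Sur et al. (2019) and Sur and Candès (2019) showed that Wilks' theorem fails when $k$ is proportional to $n$. Cover (1965) and Candès and Sur (2020) located the point at which the data become separable. These exact results concern one response and a model chosen in advance. To our knowledge, the consistency region of AIC for (1.1) has not been determined.

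This paper makes two contributions. The first is a limit law for the smallest deviance among all subsets of a given size (Proposition 3.1), for normal predictors and responses that do not share a dominant signal direction. Gaussian comparison gives an error probability $e^{-cn}$ with a small $c$, which cannot absorb $2^k$ models. The responses share one design, so their error probabilities cannot simply be multiplied. We show that a lower bound on each deviance can be certified with a bounded number of matrix–vector products. The part of the design not seen by these products is still Gaussian and can be used for the next response.

The second contribution is the resulting consistency boundary (Theorems 3.2–3.4). It behaves differently from the linear one.

- For balanced responses with small individual effects, AIC does not over-specify when $\alpha\le0.4$, and it fails before $\alpha$ reaches the separation point $1/2$.
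- For sufficiently rare responses with small individual effects, it does not over-specify for any $\alpha$, even when $k>n$.
- For each $\alpha>0$, it fails once the signals are strong enough.

Section 2 lists the conditions and Section 3 states the results. Section 4 derives the theorems from Proposition 3.1 and three lemmas, which are proved in Sections 5 and 6. Section 7 discusses what remains open.

## 2. Notation and statements of conditions

The true model $j_*$ is the set of nonzero rows of $\Theta$, and $s=|j_*|$. A model is *over-specified* if it strictly contains $j_*$, and *under-specified* if it does not contain $j_*$. The under-specified members of $J$ form $J_-$. A rule is *strongly consistent* if almost surely $\hat j=j_*$ for all large $n$.

Let $y_l$ be the $l$-th column of $Y=(y_{il})$, and let $\eta_l=\mu_l\mathbf 1+X\theta_l$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_2$ for the $L^2$ norm, and $P_U$ for the orthogonal projection onto $U$. The standard normal distribution function is $\Phi$, and $H(q)=-q\log q-(1-q)\log(1-q)$. Positive constants $c,C$ may change from line to line.

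**(A1)** $k/n\to\alpha\in[0,\infty)$, $s=o(n/\log n)$ and $\log p=o(n)$.

**(A2)** For each $m=s,\dots,k$, the family $J$ has a member of size $m$ that contains $j_*$.

**(A3)** The rows of $(X,Y)$ are i.i.d., and $x_i\sim N(0,\Omega)$ with $\Omega$ positive definite. With $\gamma_l=(\theta_l'\Omega\theta_l)^{1/2}$, the pairs $(\mu_l,\gamma_l)$ lie in a fixed bounded set, and their empirical distribution converges to a law $\nu$.

**(A4)** The law of $Y$ given $X$ depends only on the columns in $j_*$. There is a number $K\ge1$ with $K=o(p/\log n)$ such that, for all nonnegative functions $f_l$,

$$
\mathbb E\Big[\prod_l f_l(y_l)\,\Big|\,X\Big]\le\prod_l\big(\mathbb E[f_l(y_l)^K\mid X]\big)^{1/K}.
$$

Some statements also use the following condition.

**(A5)** Either $\log|J|=o(n)$, or $\|\Theta'\Omega\Theta\|=o(p)$.

**Remark 2.1.** (i) A complete nested sequence through $j_*$ satisfies (A2), and so does the family of all subsets. No bound on the eigenvalues of $\Omega$ is needed.

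(ii) The inequality in (A4) holds with $K=1$ for conditionally independent responses. By Hölder's inequality, it holds for independent blocks of size at most $K$. For responses linked by a Gaussian copula with correlation matrix $R$, it holds with $K=\|R\|$ (Chen et al., 2015, Theorem 1). Under dependence, (1.2) is the criterion based on the working independence likelihood.

(iii) The second alternative in (A5) places no limit on $J$. It holds whenever $p^{-1}\sum_l\gamma_l^2\to0$. It also allows every $\gamma_l$ to be of order one, provided the vectors $\Omega^{1/2}\theta_l$ are spread over a growing number of directions.

## 3. Main results

### 3.1. The deviance of the best subset

Let $W,z$ be independent standard normal variables. Given them, let $y$ be Bernoulli with mean $\sigma(\mu+\gamma W)$. For $t\ge0$ define

$$
L(t;\mu,\gamma)=\inf\ \mathbb E\,\ell\big(y,\ b_0+b_1W+r(v-z)\big). \tag{3.1}
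$$

The infimum runs over $b_0,b_1\in\mathbb R$, $r\ge0$, and functions $v$ of $(y,W,z)$ with $\mathbb Ev^2\le t$. We often write just $L(t)$. The value $L(0)=\mathbb EH(\sigma(\mu+\gamma W))$ is the conditional entropy of the response. Put

$$
D(t)=2\int\{L(0;\mu,\gamma)-L(t;\mu,\gamma)\}\,d\nu,\qquad \Gamma_j=\frac{\mathcal D_{j_*}-\mathcal D_j}{np}.
$$

**Proposition 3.1.** *Under (A1)–(A4), the following hold almost surely.*

1. *For any nonrandom models $j_m\supset j_*$ with $|j_m|=m$, $s\le m\le k$, we have $\min_m\{\Gamma_{j_m}-D(m/n)\}\ge-o(1)$.*
2. *If (A5) holds, then $\max_{j\in J}\{\Gamma_j-D(|j|/n)\}\le o(1)$.*
3. *With the maximum taken over all subsets, $\max_j\{\Gamma_j-7|j|/(2n)\}\le o(1)$.*

For one model and one response, (3.1) is a form of the limiting training loss that is familiar from the convex Gaussian min–max theorem (Thrampoulidis et al., 2015; Salehi et al., 2019). The new content lies in parts 2 and 3. In particular, if $\|\Theta'\Omega\Theta\|=o(p)$, exhaustive search gains nothing at order $np$ over a model fixed in advance that has the same size and contains $j_*$.

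### 3.2. Asymptotics of the selection rules

Define the critical penalty

$$
a_*=a_*(\alpha)=\max\Big\{1,\ \sup_{0<t\le\alpha}\frac{D(t)}t\Big\},
$$

with $a_*(0)=1$. The signal missed by model $j$ is measured by

$$
\Delta_j=\frac2p\sum_{l=1}^p\inf_{v\in V_j}\sum_{i=1}^n\mathrm{KL}\big(\sigma(\eta_{il}),\sigma(v_i)\big),
$$

where KL is the Kullback–Leibler divergence between Bernoulli laws. For $a>1$ let

$$
\kappa_n=\min_{j\in J_-}\frac1s\Big\{\frac{\Delta_j}{a-1}-(s-|j|)\Big\},
$$

with $\kappa_n=\infty$ if $J_-$ is empty.

**Theorem 3.2** (Fixed penalties, including AIC). *Assume (A1)–(A4), and fix $a>1$.*

1. *If $a<a_*$, then $\liminf|\hat j\setminus j_*|/n>0$ a.s. If (A5) also holds, then a.s. every limit point of $|\hat j|/n$ maximizes $D(t)-at$ on $[0,\alpha]$.*
2. *If $a>a_*$ and (A5) holds, then a.s. $\hat j$ is not over-specified for large $n$. Moreover:*
   - *(i) if $\liminf\kappa_n>0$ a.s., the rule is strongly consistent;*
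   - *(ii) if $\limsup\kappa_n<0$ a.s., then a.s. $\hat j$ is under-specified for large $n$.*

**Theorem 3.3** (A universal penalty, and BIC). *Assume (A1)–(A4). If $a>7/2$ is fixed, or if $a=\log n$, then the conclusions of Theorem 3.2(2) hold without (A5).*

**Theorem 3.4** (The critical penalty).

1. *For all $\alpha$ and $\nu$, $a_*\le7/2$.*
2. *Let $\nu$ be the point mass at $(0,0)$. Then $a_*<2$ for $\alpha\le0.4$, and $a_*=4\log2$ for $\alpha\ge1/2$. There is $\alpha_1<1/2$ such that $a_*>2$ for all $\alpha>\alpha_1$.*
3. *For each $\varepsilon>0$ there is $\mu_0$ such that, if $\nu$ is concentrated on $\{\gamma=0,\ |\mu|\ge\mu_0\}$, then $a_*\le1+\varepsilon$ for every $\alpha$.*
4. *Fix $\alpha>0$, and let $\nu$ be the point mass at $(0,\gamma)$. Then $a_*>2$ for all sufficiently large $\gamma$.*

**Corollary 3.5.** *Let $J$ consist of all subsets. For every $\alpha>0$, there is a sequence of models satisfying (A1)–(A4) for which AIC is strongly consistent and BIC is not. There is also one for which BIC is strongly consistent and AIC is not.*

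**Remark 3.6.** For fixed $s$, the signal condition for AIC asks that $\Delta_j$ exceed $s-|j|$ by a fixed margin for all $j\in J_-$ with $|j|\le s$. Part (ii) shows that this is sharp apart from the boundary case. For growing $s$, the margin required is a fixed fraction of $s$. Section 6.3 also shows that, for some $\varepsilon>0$, a.s. for large $n$ and uniformly in $|j|\le\varepsilon n$,

$$
\Delta_j\asymp\frac np\sum_l\operatorname{Var}\big(x_1'\theta_l\mid (x_{1h})_{h\in j}\big). \tag{3.2}
$$

Thus AIC can detect effects of order $n^{-1/2}$ per response.

### 3.3. Recommendations

In the linear model, the risk of over-specification can be read from $k/n$ and $p/n$. Here it also depends on the prevalences and signal strengths. When little is known about these, the theorems support a fixed penalty slightly above $7/2$. Under (A1)–(A4) this prevents over-specification, and it avoids the factor $\log n$ in the signal that BIC requires. By Theorems 3.2(1) and 3.4(2), no constant below $4\log2\approx2.77$ offers the same protection. This advice is asymptotic, and no finite-sample study is reported here.

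## 4. Proofs of Theorems 3.2–3.4

### 4.1. Preliminaries

We use the identity

$$
\ell(y,x)=\max_{0\le q\le1}\{H(q)-(y-q)x\}. \tag{4.1}
$$

For functions $T_l$ of $(X,y_l)$ and $\lambda>0$, Markov's inequality and (A4) give

$$
\mathbb P\Big(\sum_lT_l\ge x\,\Big|\,X\Big)\le\exp\Big[-\frac1K\Big\{\lambda x-\sum_l\log\mathbb E(e^{\lambda T_l}\mid X)\Big\}\Big]. \tag{4.2}
$$

The first lemma supplies test functions for (4.1).

**Lemma 4.1.** *Let $y\sim\mathrm{Bernoulli}(\rho)$ with $0<\rho<1$, $z\sim N(0,1)$ and a standard logistic variable $\zeta$ be independent. Put $q_\lambda=\mathbb P(y=1\mid\sqrt\lambda\,y-z)$, $u_\lambda=y-q_\lambda$ and $M(\lambda)=\mathbb Eu_\lambda^2$. Then $M$ is continuous and nonincreasing, and*

$$
\mathbb Eu_\lambda=0,\qquad\mathbb Eu_\lambda z=\sqrt\lambda M(\lambda),\qquad\mathbb EH(q_\lambda)\ge H(\rho)-\tfrac12\lambda\rho(1-\rho).
$$

*With $h=\log\{\rho/(1-\rho)\}+\lambda/2$, we have $M(\lambda)=\rho\,\mathbb P(\zeta+\sqrt\lambda z>h)$. If $h\ge0$, then*

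$$
M(\lambda)\ge\rho\,\Phi\big(-h/\sqrt{\lambda+5/2}\,\big). \tag{4.3}
$$

In the setting of (3.1), call a $[0,1]$-valued function $q$ of $(y,W,z)$ *$t$-admissible* if $u=y-q$ satisfies

$$
\mathbb Eu=\mathbb EuW=0,\qquad\mathbb Euz\ge\sqrt t\,\|u\|_2. \tag{4.4}
$$

Call it *strongly $t$-admissible* if also $\mathbb E(u\mid W)=0$.

**Lemma 4.2.**

- *(a) $L(t)$ is the maximum of $\mathbb EH(q)$ over $t$-admissible $q$. It vanishes for $t>1/2$.*
- *(b) Some strongly $t$-admissible $q$ has $\mathbb EH(q)\ge L(0)-7t/4$.*
- *(c) Given $\varepsilon>0$ and a bound on $(\mu,\gamma)$, there is $\delta>0$ with the following property. Let $t\le1$, and let $q$ be (strongly) $t$-admissible with $\mathbb EH(q)\ge\varepsilon$. Then some (strongly) $t$-admissible $\tilde q$ has $\mathbb EH(\tilde q)\ge\mathbb EH(q)-\varepsilon$, has strict inequality in (4.4), and satisfies $\delta\le\tilde q\le1-\delta$ on $\{|W|\le2\}$.*
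- *(d) $L$ is jointly continuous in $(t,\mu,\gamma)$.*

By (d), $D$ is continuous, and $p^{-1}\sum_lL(t;\mu_l,\gamma_l)\to\int L(t)\,d\nu$ uniformly in $t$.

The last lemma treats small models. Let $\mathcal D^0=2\sum_{i,l}\ell(y_{il},\eta_{il})$.

**Lemma 4.3.** *Assume (A1), (A3) and (A4). For each $\delta>0$ there is $\varepsilon>0$ such that, a.s. for large $n$, every $j$ with $|j|\le\varepsilon n$ satisfies*

$$
\Big|\frac{\mathcal D^0-\mathcal D_j}p+\Delta_j-|j|-1\Big|\le\delta(\Delta_j+|j|+s+1). \tag{4.5}
$$

*If in addition $j\supset j_*$, then*

$$
\frac{\mathcal D_{j_*}-\mathcal D_j}p\le(1+\delta)(|j|-s). \tag{4.6}
$$

### 4.2. Proofs of Theorems 3.2 and 3.3

Write $G_j=(\mathrm{IC}_j-\mathrm{IC}_{j_*})/p=a(|j|-s)-n\Gamma_j$.

Suppose first that $a<a_*$. By (A2) and Proposition 3.1(1),

$$
\limsup\frac{G_{\hat j}}n\le-\max_{0\le t\le\alpha}\{D(t)-at\}<0.
$$

Since $\mathcal D_j\ge\mathcal D_{j\cup j_*}$, (4.6) gives $G_j/n\ge-2\varepsilon-o(1)$ for $|j|\le\varepsilon n$ when $\varepsilon$ is small. Hence $\liminf|\hat j|/n>0$. Under (A5), Proposition 3.1(2) gives $G_j/n\ge a|j|/n-D(|j|/n)-o(1)$ uniformly, which identifies the limit points. This proves Theorem 3.2(1).

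Now consider Theorem 3.2(2) and Theorem 3.3. For each $\varepsilon>0$, eventually $G_j>0$ for all $j\in J$ with $|j|>\varepsilon n$. This follows from Proposition 3.1(2) when $a>a_*$, from Proposition 3.1(3) when $a>7/2$, and from $\Gamma_j\le2\log2$ when $a=\log n$. An over-specified $j$ with $|j|\le\varepsilon n$ has $G_j\ge(a-1-\delta)(|j|-s)>0$ by (4.6). So $j_*$ eventually beats every over-specified candidate.

It remains to treat $j\in J_-$ with $|j|\le\varepsilon n$. Here $s\ge1$. Put $x=|j|-s$ and $b=a-1$. Applying (4.5) to $j$ and $j_*$ gives

$$
|G_j-\Delta_j-bx|\le\delta(\Delta_j+x_++5s).
$$

If $\kappa_n\ge\kappa$ for some $\kappa\in(0,1]$, then $\Delta_j\ge b(\kappa s-x)_+$. Therefore, for small $\delta$,

$$
G_j\ge b\{\max(\kappa s,x)-2\delta s\}-\delta(x_++5s)>0.
$$

This proves (i). If $\kappa_n\le-\kappa$, some $j\in J_-$ has $\Delta_j\le b(-x-\kappa s)$. This model has $|j|<s$ and $G_j\le-b(\kappa-\delta)s+5\delta s<0$. It beats $j_*$, and hence every over-specified candidate. This proves (ii). $\square$

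### 4.3. Proofs of Theorem 3.4 and Corollary 3.5

Part 1 follows from Lemma 4.2(a) and (b).

For parts 2 and 3, let $\gamma=0$ and $\rho=\sigma(\mu)$. By Lemma 4.1, $q_\lambda$ is $t$-admissible for $t=\lambda M(\lambda)$, and then $2\{L(0)-L(t)\}\le\lambda\rho(1-\rho)$. The continuity and monotonicity of $M$ yield

$$
\frac{2\{L(0)-L(t)\}}t\le\frac{\rho(1-\rho)}{M(\lambda)}\qquad\text{for }0<t\le\lambda M(\lambda). \tag{4.7}
$$

*Part 2.* Here $\rho=1/2$. By (4.3), $M(3.2)\ge\frac12\Phi(-0.671)>1/8$, so $a_*(0.4)<2$. Also $M(4)\ge\frac12\Phi(-0.785)>0.1075$, so $D(t)/t<2.4$ for $t\le0.43$.

For $0.43\le t<1/2$, choose $b$ with $\mathbb E(z-b)_+^2=1/2-t$. Since $\mathbb E(z-1)_+^2=0.0753\ldots$, we have $b>1$. The variable $z^*=(2y-1)z$ is standard normal and independent of $(y,W)$. Put $w=\min(z^*_+,b)$ and $u=(2y-1)w/(2b)$. Then

$$
\frac{(\mathbb Euz)^2}{\mathbb Eu^2}\ge2\mathbb Ewz^*-\mathbb Ew^2=\frac12-\mathbb E(z-b)_+^2=t,
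$$

so $q=y-u$ is $t$-admissible. By log-concavity of the normal density, $\mathbb E\{(z-b)^2\mid z>b\}$ decreases in $b$, and it is below $1/2$ at $b=1$. As $q=1/2$ on $\{z^*>b\}$,

$$
L(t)\ge\Phi(-b)\log2\ge(1-2t)\log2.
$$

Thus $D(t)\le4t\log2$ for $t\le1/2$. By Lemma 4.2, $D$ is continuous and equals $2\log2$ for $t\ge1/2$. The remaining assertions follow.

*Part 3.* By symmetry we may let $\rho\to0$. Take $\lambda=2(1-\delta)\log(1/\rho)$ with $\delta\in(0,1)$ fixed. Then $h/\sqrt\lambda\to-\infty$ in Lemma 4.1, so $M(\lambda)\sim\rho$ and $\lambda M(\lambda)\sim2(1-\delta)H(\rho)$. The left side of (4.7) is at most $1+o(1)$ for $t\le\lambda M(\lambda)$. For larger $t$ it is at most $2H(\rho)/t\le(1+o(1))/(1-\delta)$. Choose $\delta$ small and integrate against $\nu$.

*Part 4.* Put $\eta^*=(2y-1)\gamma W$ and $t_\gamma=\mathbb E(z^*-\eta^*/2)_+^2$. In (3.1) take

$$
b_0=0,\qquad b_1=r\gamma/2,\qquad v=(2y-1)\{(z^*-\eta^*/2)_++\delta\}.
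$$

The predictor then has the sign of $2y-1$ and modulus at least $r\delta$. Letting $r\to\infty$ shows that $L(t)=0$ for $t>t_\gamma$. As $\gamma\to\infty$, dominated convergence gives

$$
\gamma\sqrt{2\pi}\,L(0)\to\int H(\sigma(x))\,dx=\frac{\pi^2}3,
$$

$$
\gamma\sqrt{2\pi}\,t_\gamma\to2\int\sigma(x)\,\mathbb E(z-x/2)_+^2\,dx=\frac23\,\mathbb E|z-\zeta/2|^3.
$$

Since $\mathbb E\zeta^2=\pi^2/3$ and $\mathbb E\zeta^4=7\pi^4/15$, the second and fourth moments of $z-\zeta/2$ are below $1.83$ and $10.8$. By the Cauchy–Schwarz inequality, the last limit is below $3$. Hence $t_\gamma\to0$ and $\liminf2L(0)/t_\gamma\ge2\pi^2/9>2$. $\square$

For Corollary 3.5, take $p=n$, $\Omega=I$, $j_*=\{1\}$, and conditionally independent responses with a common intercept $\mu$ and a common coefficient. First choose $|\mu|$ so large that part 3 gives $a_*<2$, and let the coefficient be $b/\sqrt n$ with $b$ a large constant. Then (A5) holds. By (3.2), $\liminf\kappa_n>0$ for AIC and $\limsup\kappa_n<0$ for BIC.

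Next take $\mu=0$ and a large fixed coefficient. AIC is inconsistent by part 4. BIC is strongly consistent, because (3.2) gives $\Delta_j\ge cn$ for all $j\in J_-$ with $|j|\le1$. $\square$

## 5. Proof of Proposition 3.1

### 5.1. Tools

**Gordon's inequality** (Gordon, 1985; Thrampoulidis et al., 2015, Theorem 3). Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For $b,u$ in compact sets, continuous $\psi$ and real $x$,

$$
\mathbb P\Big(\min_b\max_u\{u'Gb+\psi(b,u)\}<x\Big)\le2\,\mathbb P\Big(\min_b\max_u\{\|b\|g'u+\|u\|h'b+\psi(b,u)\}\le x\Big). \tag{5.1}
$$

**Gaussian conditioning** (Bolthausen, 2014; Bayati and Montanari, 2011). Let $Z$ be a standard Gaussian matrix. A *query* reveals $Zb$ or $Z'u$ for a vector chosen from the earlier answers and from randomness independent of $Z$. After a fixed finite number of queries, let $B$ and $U$ be the spans of the vectors $b$ and $u$ used, and let $\mathcal F$ be the information so far. On an enlarged probability space there is a standard Gaussian matrix $\tilde Z$, independent of $\mathcal F$, with

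$$
P_{U^\perp}ZP_{B^\perp}=P_{U^\perp}\tilde ZP_{B^\perp}. \tag{5.2}
$$

**Projected gradient descent** (Beck and Teboulle, 2009, Theorem 3.1). Let $f$ be convex with $\Lambda$-Lipschitz gradient, and let $q^*$ minimize $f$ on a compact convex set. After $N$ projected gradient steps of size $1/\Lambda$ from $q^0$,

$$
f(q^N)-f(q^*)\le\Lambda\|q^0-q^*\|^2/(2N).
$$

Let $\hat L_l(j)=n^{-1}\inf_{v\in V_j}\sum_i\ell(y_{il},v_i)$, which lies in $[0,\log2]$. The quantity $\mathcal D^0/(2np)$ is an average of $n$ i.i.d. uniformly sub-Gaussian variables. Together with (4.5), this gives

$$
\frac1p\sum_l\hat L_l(j_*)\to\int L(0)\,d\nu\quad\text{a.s.} \tag{5.3}
$$

Since $\Gamma_j\le\Gamma_{j\cup j_*}$ and $s=o(n)$, we need only consider nonempty $j\supset j_*$. Put $m=|j|$ and $t=m/n$. Whitening the predictors in $j$ gives a standard Gaussian $n\times m$ matrix $Z$, and $V_j$ is the column space of $Z_1=(\mathbf 1,Z)$. In these coordinates $\eta_l=\mu_l\mathbf 1+Z\vartheta_l$, where the vectors $\vartheta_l$ have Gram matrix $\Theta'\Omega\Theta$.

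### 5.2. Part 1

Because $\Gamma_j\ge0$ and $D(0+)=0$, we may assume $t\ge\varepsilon$. Choose $b_0,b_1,r$ and a bounded $v$ with $\mathbb Ev^2<t$ that attain (3.1) within $\varepsilon$. By Lemma 4.2(d) and compactness, finitely many such choices serve all parameter values, with error at most $2\varepsilon$ and with $t-\mathbb Ev^2$ bounded away from zero.

Fix a response. Rotate $Z$ into $(W,G)$ so that $\eta_l=\mu_l\mathbf 1+\gamma_lW$ and $G$ is independent of $(W,y_l)$. Write $x^0=b_0\mathbf 1+b_1W$ and $u=y_l-q$. By (4.1) and the minimax theorem,

$$
-n\hat L_l(j)\ge\min_{q\in[0,1]^n}\max_{\|b\|\le r}\Big\{u'(x^0+Gb)-\sum_iH(q_i)\Big\}.
$$

Apply (5.1) with the roles of $b$ and $u$ exchanged and the sign of $g$ reversed. The comparison value is at least

$$
\min_q\Big\{r\|u\|\|h\|+u'(x^0-rg)-\sum_iH(q_i)\Big\}.
$$

Put $v_i=v(y_{il},W_i,g_i)$. With probability at least $1-e^{-cn}$ we have $\|v\|\le\|h\|$, and the last display is at least

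$$
-\sum_i\ell\big(y_{il},x_i^0+r(v_i-g_i)\big)\ge-n\{L(t)+3\varepsilon\}.
$$

Hence $\mathbb P\{\hat L_l(j)>L(t;\mu_l,\gamma_l)+4\varepsilon\}\le2e^{-cn}$. Apply Markov's inequality to the fraction of such responses and sum over $m$. The Borel–Cantelli lemma and (5.3) complete the proof.

### 5.3. Parts 2 and 3

Fix a small $\varepsilon>0$. Set

$$
T_l=L(t;\mu_l,\gamma_l)\ \text{ in part 2},\qquad T_l=L(0;\mu_l,\gamma_l)-\tfrac74t\ \text{ in part 3}.
$$

By (5.3), it suffices to prove that, a.s. for large $n$, each model under consideration satisfies

$$
\hat L_l(j)\ge T_l-3\varepsilon\quad\text{for all but }3\varepsilon p\text{ responses}. \tag{5.4}
$$

The inequality is trivial when $T_l\le3\varepsilon$, so we discard those responses. In particular we may assume $m\le0.6n$. For each remaining response, Lemma 4.2 supplies a $t$-admissible function $q_l$, strongly admissible in part 3, such that

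$$
\mathbb EH(q_l)\ge T_l-\varepsilon,\qquad\mathbb E\min(q_l,1-q_l,\delta)\ge0.95\,\delta.
$$

Here $\delta>0$ does not depend on $l$, $m$ or $n$.

**Step 1. Regularity of the design.** There are constants $C_0,c_0$ such that, outside probability $e^{-(\alpha+2)n}$,

$$
\|Z_1\|\le C_0\sqrt n,\qquad\sum_{i\in I}|(Z_1b)_i|\ge c_0n\|b\|\quad\text{for all }b\text{ and all }|I|\ge0.8n. \tag{5.5}
$$

The first bound is the usual Gaussian norm estimate. For the second, fix a unit vector $b$. The entries of $Z_1b$ are i.i.d. normal with second moment one. Such laws have uniformly bounded densities near zero, so $\mathbb Ee^{-|(Z_1b)_i|/c_0}\le Cc_0$. For fixed $I$ and small $c_0$, the sum is therefore below $2c_0n$ with probability at most $e^{2n}(Cc_0)^{0.8n}$.

There are at most $2^n$ sets $I$, and the sphere has a $(c_0/C_0)$-net of size at most $(3C_0/c_0)^{0.6n+1}$. A small $c_0$ gives (5.5). Consequently, a.s. for large $n$, (5.5) holds for all the models at once.

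**Step 2. Certificates.** Define the compact convex set

$$
\mathcal Q_l=\Big\{q\in[0,1]^n:\ \sum_iH(q_i)\ge n(T_l-2\varepsilon),\ \ \sum_i\min(q_i,1-q_i,\delta)\ge0.9\,\delta n\Big\}.
$$

It contains $\frac12\mathbf 1$. Put $\tau_0=\varepsilon\delta c_0/2$, and call $q\in\mathcal Q_l$ a *certificate* if $\|Z_1'(y_l-q)\|\le\tau_0n$.

Under (5.5), a certificate implies $\hat L_l(j)\ge T_l-3\varepsilon$. Indeed,

$$
\ell(y,x)=\ell(q,x)-(y-q)x,\qquad\ell(q,x)\ge\max\{H(q),\ \min(q,1-q)|x|\}.
$$

At least $0.8n$ coordinates of a vector in $\mathcal Q_l$ have $\min(q_i,1-q_i)\ge\delta/2$. Thus, for every $b$,

$$
\sum_i\ell(y_{il},(Z_1b)_i)\ge\max\Big\{\sum_iH(q_i),\ \frac{\delta c_0n\|b\|}2\Big\}-\tau_0n\|b\|\ge(1-\varepsilon)\sum_iH(q_i).
$$

**Step 3. Searching for a certificate.** Let $C_1=2C_0+4$ and $N=\lceil C_1^2/\tau_0^2\rceil$. Starting from $\frac12\mathbf 1$, run $N$ projected gradient steps of size $1/(C_1^2n)$ for the function $\frac12\|Z_1'(y_l-q)\|^2$ on $\mathcal Q_l$. Say that response $l$ *fails* if the output is not a certificate. By the bound in Section 5.1, it does not fail if

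$$
\|Z_1\|\le C_1\sqrt n\quad\text{and}\quad\min_{q\in\mathcal Q_l}\|Z_1'(y_l-q)\|\le\tau_0n/2. \tag{5.6}
$$

Generating $y_l$, running the search and checking the output take at most $2N+2$ queries to $Z$. This number does not depend on $n$.

**Step 4. One response after earlier queries.** Suppose that at most $d$ queries have been made. Put $U^+=U+ZB$ and $B^+=B+Z'U$. Both spaces are $\mathcal F$-measurable and have dimension at most $d$. Let $\tau>0$ be a small constant, chosen below independently of $d$.

In part 2, call $l$ *eligible* if $\|P_{B^+}\vartheta_l\|\le\tau^2$.

In part 3, make the query $Z\vartheta_l$ first and count it among the $d$ queries. Write $Z\vartheta_l=\gamma_lW$. If $\gamma_l=0$, take for $W$ an auxiliary standard normal vector, drawn at the outset and included in $\mathcal F$. With $u=y-q_l$, consider the conditional expectations, given the signal variable, of

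$$
H(q_l),\qquad\min(q_l,1-q_l,\delta),\qquad uz,\qquad u^2.
$$

Call $l$ *eligible* if the averages of these four functions over $W_1,\dots,W_n$ are within $\tau^2$ of their means. This property depends on $j$ only through $m$, and it has probability at least $1-e^{-cn}$. By Markov's inequality, a.s. for large $n$ at most $\varepsilon p$ responses are ineligible for each $m$. In part 3 we discard them.

*Claim. There is $c_1>0$, independent of $d$, such that the following holds for $n\ge n_0(d)$. Suppose that $\|ZP_B\|$ and $\|P_UZ\|$ are at most $C_0\sqrt n$ and that $l$ is eligible. Generate $y_l$ given $Z$ from new uniform variables. Then*

$$
\mathbb P(l\text{ fails}\mid\mathcal F)\le e^{-c_1n}. \tag{5.7}
$$

In the proof of the claim, each estimate holds outside conditional probability $C(d)e^{-cn}$. The rate $c$ and the constants $C$ in the estimates do not depend on $d$, and the latter do not depend on $\tau$.

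Take $\tilde Z$ from (5.2). We have $\|\tilde Z\|\le3\sqrt n$, and

$$
Z=ZP_B+P_UZP_{B^\perp}+P_{U^\perp}\tilde ZP_{B^\perp}.
$$

This gives the first half of (5.6).

In part 2, generate $\tilde y$ from $\mu_l\mathbf 1+\tilde Z\vartheta_l$ with the same uniforms as $y_l$. Write $\vartheta_l=\vartheta^1+\vartheta^2$ with $\vartheta^1=P_{B^+}\vartheta_l$. Then

$$
(Z-\tilde Z)\vartheta_l=(Z-\tilde Z)\vartheta^1-P_U\tilde Z\vartheta^2.
$$

The last term is a Gaussian vector of bounded variance in a space of dimension at most $d$. By eligibility, the whole expression has norm at most $C\tau^2\sqrt n$. Since $\sigma$ is Lipschitz, Hoeffding's inequality shows that $y_l$ and $\tilde y$ differ in at most $C\tau^2n$ places. Thus

$$
\|y_l-\tilde y\|\le C\tau\sqrt n. \tag{5.8}
$$

Rotate $\tilde Z$ into $(W,G)$, where $\tilde Z\vartheta_l=\gamma_lW$ and $G$ is independent of $(W,\tilde y)$. Put $A=(\mathbf 1,W,\sqrt n\,E)$, where the columns of $E$ are an orthonormal basis of $U^+$.

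In part 3, put $\tilde y=y_l$, $G=\tilde Z$ and $A=(\mathbf 1,\sqrt n\,E)$. In both parts, $G$ is a standard Gaussian matrix independent of $(A,W,\tilde y)$, given $\mathcal F$.

With $u=\tilde y-q$, the minimax theorem gives

$$
-\min_{q\in\mathcal Q_l}\|(A,G)'u\|=\min_{\|(e,b)\|\le1}\max_{q\in\mathcal Q_l}u'(Ae+Gb).
$$

Apply (5.1). For any particular $q\in\mathcal Q_l$, the comparison value is at least

$$
-\|A'u\|-(\|u\|\|h\|-g'u)_+. \tag{5.9}
$$

Choose $q_i=q_l(\tilde y_i,W_i,g_i)$. Given $\mathcal F$, the $u_i$ are independent, bounded and centered. In part 3, the centering is where strong admissibility is used. A $1/2$-net of the unit sphere of $U^+$ gives

$$
\mathbb P(\|E'u\|>\tau\sqrt n\mid\mathcal F)\le5^de^{-\tau^2n/8}.
$$

For small $\tau$, Hoeffding's inequality for sub-Gaussian sums, (4.4) and, in part 3, eligibility give

$$
q\in\mathcal Q_l,\qquad\|A'u\|\le C\tau n,\qquad g'u\ge\sqrt m\,\|u\|-C\tau n.
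$$

Also $\|h\|\le\sqrt m+\tau\sqrt n$, so (5.9) is at least $-C\tau n$. By (5.1), there is therefore some $q\in\mathcal Q_l$ for which $u=\tilde y-q$ satisfies

$$
|\mathbf 1'u|+\|\tilde Z'u\|+\sqrt n\,\|P_{U^+}u\|\le C\tau n.
$$

To return from $\tilde Z$ to $Z$, let $u^\perp=u-P_{U^+}u$. This vector is orthogonal to $U$ and to $ZB$, so (5.2) gives $Z'u^\perp=P_{B^\perp}\tilde Z'u^\perp$. Hence

$$
\|Z'u\|\le\|\tilde Z'u\|+(\|Z\|+\|\tilde Z\|)\|P_{U^+}u\|\le C\tau n.
$$

With (5.8), this yields $\|Z_1'(y_l-q)\|\le C\tau n$. Choosing $\tau$ small gives (5.6) and proves the claim.

If $\log|J|=o(n)$, part 2 already follows. Take $d=0$ in (5.7), apply Markov's inequality to the fraction of failures, and sum over $J$. From now on we assume $\|\Theta'\Omega\Theta\|=o(p)$ in part 2.

**Step 5. Multiplying the error probabilities.** Put $f_l(Z)=\mathbb P(l\text{ fails}\mid Z)$. Call a retained response *suspect* if $f_l(Z)>e^{-c_1n/2}$. Let $\mathcal E$ be the event that $\|Z\|\le C_0\sqrt n$ and more than $\varepsilon p$ responses are suspect.

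To bound $\mathbb P(\mathcal E)$, fix an integer $r$ and run an auxiliary experiment of $r$ rounds on the same $Z$. In each round, draw $l$ uniformly from $\{1,\dots,p\}$, generate a new copy of $y_l$ given $Z$, and, if $l$ is retained, carry out Step 3. At most $d=r(2N+2)$ queries are made.

Let $\mathcal A$ be the event that $\|Z\|\le C_0\sqrt n$ and that every round draws a retained, eligible response which fails. On $\mathcal A$, the norm conditions of the claim hold in every round. These conditions, eligibility and the earlier outcomes are all determined by the information already revealed. Applying (5.7) successively gives

$$
\mathbb P(\mathcal A)\le e^{-c_1rn}.
$$

Now condition on a matrix $Z$ for which $\mathcal E$ holds. In part 3 every suspect is eligible. In part 2,

$$
\sum_l\|P_{B^+}\vartheta_l\|^2\le d\,\|\Theta'\Omega\Theta\|=o(p),
$$

so at most $\varepsilon p/2$ responses are ineligible in any round when $n$ is large. In either case, each round draws an eligible suspect with probability at least $\varepsilon/2$, and that response fails with probability above $e^{-c_1n/2}$. Therefore

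$$
\mathbb P(\mathcal E)\Big(\frac\varepsilon2e^{-c_1n/2}\Big)^r\le\mathbb P(\mathcal A),\qquad\text{so}\qquad\mathbb P(\mathcal E)\le(2/\varepsilon)^re^{-c_1rn/2}.
$$

Because $c_1$ does not depend on $r$, we can choose $r$ so that this is at most $e^{-(\alpha+2)n}$ for large $n$.

Finally, return to the actual responses. Apply (4.2), with $\lambda=c_1n/2$, to the failure indicators of the retained responses that are not suspect. More than $\varepsilon p$ of them fail with probability at most

$$
\exp\Big\{-\frac pK\Big(\frac{\varepsilon c_1n}2-\log2\Big)\Big\}\le e^{-(\alpha+2)n}.
$$

These bounds are summable over the $2^k$ models and over $n$. With Steps 1 and 2 they prove (5.4). $\square$

## 6. Proofs of Lemmas 4.1–4.3

### 6.1. Proof of Lemma 4.1

The residual $u_\lambda$ is orthogonal to every square-integrable function of $O=\sqrt\lambda y-z$. This gives both moment identities. An observation with smaller $\lambda$ can be produced from $O$ by rescaling and adding noise, so $M$ is nonincreasing. The difference $H(\rho)-\mathbb EH(q_\lambda)$ is the mutual information of $y$ and $O$, which is at most $\frac12\log\{1+\lambda\rho(1-\rho)\}$.

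Given $y=1$, we have $q_\lambda=\sigma(h-\sqrt\lambda z)$. Since $M(\lambda)=\rho\,\mathbb E(1-q_\lambda\mid y=1)$, the formula for $M$ and its continuity follow.

For (4.3), consider the ratio of the $N(0,5/2)$ density to the logistic density on $[0,\infty)$. At zero it equals $4/\sqrt{5\pi}>1$. Its logarithmic derivative, $\tanh(x/2)-2x/5$, is first positive and then negative. The ratio therefore crosses one exactly once, and $|\zeta|$ is stochastically larger than $|N(0,5/2)|$. For $h\ge0$, the function

$$
x\mapsto\Phi\big((x-h)/\sqrt\lambda\big)+\Phi\big((-x-h)/\sqrt\lambda\big)
$$

is nondecreasing on $[0,\infty)$. Replacing $\zeta$ by the normal variable can thus only decrease $\mathbb P(\zeta+\sqrt\lambda z>h)$. $\square$

### 6.2. Proof of Lemma 4.2

**(a)** The predictors in (3.1) form a convex cone in $L^2$. The $[0,1]$-valued functions form a weakly compact convex set, on which $\mathbb EH(q)$ is concave and weakly upper semicontinuous. Insert (4.1) and apply the minimax theorem. The inner infimum is finite exactly when $\mathbb Eux\le0$ for every $x$ in the cone, which is (4.4).

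For $t>1/2$, take $b_0=b_1=0$ and $v=(2y-1)(z_+^*+\delta)$ with $\delta$ small, where $z^*=(2y-1)z$. Letting $r\to\infty$ gives $L(t)=0$.

**(b)** Allow an arbitrary square-integrable function of $W$ in place of $b_0+b_1W$ in (3.1). The argument in (a) identifies the new infimum with the maximum over strongly admissible $q$. Conditioning on $W$, it is enough to prove that for $y\sim\mathrm{Bernoulli}(\rho)$ and $A=7/4$,

$$
\mathbb E\ell(y,b+r(v-z))+A\,\mathbb Ev^2\ge H(\rho)\qquad\text{for all }b,\ r\ge0,\ v. \tag{6.1}
$$

By symmetry let $\rho\le1/2$. Put $\lambda_1=2H(\rho)/\{\rho(1-\rho)\}$. We first show that

$$
M(\lambda_1)\ge\rho(1-\rho)/(2A). \tag{6.2}
$$

The power series of $\log2-H(\rho)$ in $(1-2\rho)^2$ has nonnegative coefficients. It follows that $H(\rho)\ge4\rho(1-\rho)\log2$, so $\sqrt{\lambda_1+5/2}>2.8$. The corresponding $h$ is

$$
h=\frac{\rho\log(1/\rho)}{1-\rho}-\frac{(1+\rho)\log(1-\rho)}\rho>0.
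$$

The first term is at most $\sqrt\rho\le1/4+\rho$. The remaining part is convex, so it lies below its chord on $[0,1/2]$ and is at most $1+2.16\rho$. The tangent line at $x=1$ shows that $\Phi(-x)\ge0.4-x/4$ for $x\ge0$. By (4.3),

$$
\frac{M(\lambda_1)}\rho\ge0.4-\frac{1.25+3.16\rho}{11.2}\ge\frac27(1-\rho),
$$

which is (6.2).

For any centered $u=y-q$, (4.1) and $Av^2-ruv\ge-r^2u^2/(4A)$ bound the left side of (6.1) from below by

$$
\mathbb EH(q)+r\,\mathbb Euz-\frac{r^2}{4A}\mathbb Eu^2.
$$

If $\lambda=r^2/(4A^2)\le\lambda_1$, take $u=u_\lambda$. By Lemma 4.1 and (6.2), the bound is at least

$$
H(\rho)-\tfrac12\lambda\rho(1-\rho)+A\lambda M(\lambda)\ge H(\rho).
$$

Otherwise take $u=(2A\sqrt{\lambda_1}/r)u_{\lambda_1}$. The bound is then at least $A\lambda_1M(\lambda_1)\ge H(\rho)$.

**(c)** Since $H(q)\le2|u|^{1/2}$, we have $\|u\|_2\ge\beta:=\varepsilon^2/4$. Put $N=5/\beta$ and

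$$
\bar u=\{y-\sigma(\mu+\gamma W)\}\{\mathbb 1(z^*>N)+\Phi(-N)\}.
$$

This variable has the sign of $2y-1$. It satisfies $|\bar u|\le2$, $\mathbb E(\bar u\mid W)=0$ and $\mathbb E\bar uz\ge(N/2)\mathbb E|\bar u|$. For $0<\lambda\le1$,

$$
\|u+\lambda\bar u\|_2\le\|u\|_2+\frac{2\lambda\mathbb Eu\bar u+\lambda^2\mathbb E\bar u^2}{2\|u\|_2}\le\|u\|_2+\frac{2\lambda}\beta\mathbb E|\bar u|.
$$

Hence $\tilde u=(u+\lambda\bar u)/(1+3\lambda)$ satisfies (4.4) with strict inequality. It is conditionally centered if $u$ is. Its modulus is bounded away from one, and on $\{|W|\le2\}$ it is bounded away from zero. Since $|\tilde u-u|\le5\lambda$, the function $\tilde q=y-\tilde u$ has the required properties for a small $\lambda$ depending only on $\varepsilon$.

**(d)** In (3.1) we may restrict to $v=\lambda\sqrt t\,v_0/\|v_0\|_2$, with $v_0$ bounded and nonzero and $\lambda\in[0,1]$. Thus $L$ is an infimum of continuous functions and is upper semicontinuous.

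Lower semicontinuity needs proof only where $L>0$. Take $\tilde q$ from (c). At nearby parameters, the two equalities in (4.4) can be restored by adding $(c_0+c_1W)\mathbb 1(|W|\le2)$ with small $c_0,c_1$. This keeps $\tilde q$ in $[0,1]$, preserves the strict inequality, and changes its expected entropy by an arbitrarily small amount. $\square$

### 6.3. Proof of Lemma 4.3

The proof uses quadratic expansions of the likelihood, as in Portnoy (1988). They are made uniform over subsets and then averaged over responses.

**A uniform expansion.** For each $\delta_1>0$ there is $\varepsilon_1>0$ such that, a.s. for large $n$, the whitened matrices $Z_1$ of all models of size at most $2\varepsilon_1n$ satisfy

$$
\tfrac12\sqrt n\|b\|\le\|Z_1b\|\le2\sqrt n\|b\|,\qquad\|(Z_1b)_I\|\le\delta_1\sqrt n\|b\|\quad(|I|\le\varepsilon_1n). \tag{6.3}
$$

Indeed, for one model and one set $I$, the Gaussian singular value bounds give an error probability $e^{-c(\delta_1)n}$. The logarithm of the number of pairs is an arbitrarily small multiple of $n$ when $\varepsilon_1$ is small. In particular, $\max_l\|\eta_l\|\le C\sqrt n$.

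For any $\eta$ with $\|\eta\|\le2C\sqrt n$, put $w_i=\sigma'(\eta_i)$ and

$$
\|v\|_w^2=\sum_iw_iv_i^2,\qquad F(v)=2\sum_i\mathrm{KL}\big(\sigma(\eta_i),\sigma(\eta_i+v_i)\big).
$$

Let $\delta<1/10$. There are $c>0$, independent of $\delta$, and $R=c(\delta)\sqrt n$ such that, for small $\varepsilon$, all $|j|\le\varepsilon n$ and all $v\in V_{j\cup j_*}$,

$$
\|v\|_w^2\ge c\|v\|^2,\qquad\big|F(v)-\|v\|_w^2\big|\le\delta\|v\|_w^2\quad\text{when }\|v\|_w\le R. \tag{6.4}
$$

For the first bound, which holds for every such $v$, only a small fraction of the $|\eta_i|$ exceed a large constant. By (6.3), these coordinates carry at most half of $\|v\|^2$.

For the second, $|\sigma''|\le\sigma'$ shows that the $i$-th term of $F$ is within a factor $e^{\pm|v_i|}$ of $w_iv_i^2$. If $c(\delta)$ is small, at most $\varepsilon_1n$ coordinates have $|v_i|>\delta/4$. On these, both terms lie in $[0,v_i^2/4]$, and (6.3) controls their sum.

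By convexity, (6.4) implies

$$
F(v)\ge(1-\delta)\|v\|_w\min(\|v\|_w,R). \tag{6.5}
$$

Thus $c\min(\|v\|^2,n)\le F(v)\le\|v\|^2/4$ for a fixed $\delta$. With (6.3) and the boundedness of $\gamma_l$, this proves (3.2).

**Proof of (4.5).** Condition on $X$ and fix a response. Put $\eta=\eta_l$, $e=y_l-\sigma(\eta)$ and

$$
\Lambda=\sup_{v\in V_j-\eta}\{2e'v-F(v)\},\qquad\Delta=\inf_{v\in V_j-\eta}F(v).
$$

Their averages over the responses are $(\mathcal D^0-\mathcal D_j)/p$ and $\Delta_j$. Define the score statistics

$$
S_j=\sup_{0\ne v\in V_j}\frac{(e'v)^2}{\|v\|_w^2},\qquad S=S_{j\cup j_*}.
$$

Let $v_0$ minimize $\|v\|_w$ on $V_j-\eta$. Suppose for the moment that $\sqrt S\le\delta R/10$.

If $\|v_0\|_w>R/4$, then (6.5) gives $|2e'v|\le\delta F(v)$ on $V_j-\eta$, and $\Delta\ge R^2/20$. Hence $|\Lambda+\Delta-S_j|\le2\delta\Delta$.

If $\|v_0\|_w\le R/4$, comparison with $v_0$ and (6.5) show that both extrema are attained in $\{\|v\|_w\le R\}$. For $\beta=1\pm\delta$, the maximum of $2e'v-\beta\|v\|_w^2$ on $V_j-\eta$ equals

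$$
2e'v_0-\beta\|v_0\|_w^2+S_j/\beta,
$$

and it is attained in the same ball. By (6.4), these two values bracket $\Lambda$, and $|\Delta-\|v_0\|_w^2|\le\delta\|v_0\|_w^2$.

Put $\bar v=0$ in the first case and $\bar v=v_0$ in the second. This vector depends only on $X$, and $\|\bar v\|^2\le C\Delta$. All the quantities involved are always $O(n)$, so without any assumption on $S$,

$$
|\Lambda+\Delta-S_j-2e'\bar v|\le3\delta(\Delta+S_j)+Cn\,\mathbb 1(\sqrt S>\delta R/10). \tag{6.6}
$$

Let $d=|j|+s+1$. The statistic $S_j$ is a quadratic form in independent, bounded, centered variables. Its mean is $|j|+1$, and its matrix has rank at most $d$ and bounded norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$
\mathbb P\big(|S_j-|j|-1|>x\mid X\big)\le2\exp\{-c\min(x^2/d,x)\},
$$

and likewise for $S$ about its mean. For small $|\lambda|$ and $\varepsilon$ it follows that

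$$
\log\mathbb E\big(e^{\lambda(S_j-|j|-1)}\mid X\big)\le C\lambda^2d,\qquad\mathbb P(\sqrt S>\delta R/10\mid X)\le e^{-c(\delta)n}.
$$

Hoeffding's lemma bounds the conditional log-moment generating function of $e'\bar v$ by $C\lambda^2\Delta$.

Apply (4.2), with a small $\lambda=\lambda(\delta)$, to $\pm(S_j-|j|-1)$, to $\pm2e'\bar v$ and to the last term of (6.6). Each average over the responses is at most $\delta(d+\Delta_j)$ outside probability $\exp\{-c(\delta)pd/K\}$. There are at most $k^m$ models of size $m$, and $p/(K\log n)\to\infty$, so these probabilities are summable. Rescaling $\delta$ gives (4.5).

**Proof of (4.6).** Let $S_l^*$ be the score statistic of $j_*$ for response $l$. The preceding bounds and $\log p=o(n)$ show that, a.s. for large $n$,

$$
\max_lS_l^*=o(n),\qquad\sum_lS_l^*\le2p(s+1).
$$

By (6.5), the fitted predictor $\hat\eta_l\in V_{j_*}$ exists, and $\|\hat\eta_l-\eta_l\|^2\le CS_l^*$. Put

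$$
e_l=y_l-\sigma(\eta_l),\qquad\hat e_l=y_l-\sigma(\hat\eta_l),\qquad\omega_l=\sum_i\sigma'(\hat\eta_{il}),\qquad\Xi=\sum_l\frac{\hat e_l\hat e_l'}{\omega_l}.
$$

Then $\hat e_l\perp V_{j_*}$, $\|\hat e_l-e_l\|^2\le CS_l^*$ and $\omega_l\ge cn$. Hoeffding's inequality gives $\|\hat e_l\|^2=\omega_l+o(n)$ uniformly in $l$. Hence $\operatorname{tr}\Xi=p(1+o(1))$.

For a unit vector $x$, sub-Gaussianity gives $\mathbb E[\exp\{(x'e_l)^2\}\mid X]\le\sqrt2$. By (4.2) and a $1/4$-net of size $9^n$, a.s. $\|\sum_le_le_l'\|\le2(p+4Kn)$ for large $n$. Therefore

$$
\|\Xi\|\le C\{K+p(s+1)/n\}=o(p/\log n). \tag{6.7}
$$

Now let $j\supset j_*$ with $m=|j|-s\ge1$. Regress the additional predictors on the true ones at the population level, and whiten the residuals. By (A3) and (A4), this represents $V_j$ as $V_{j_*}+\operatorname{col}(G)$, where the $n\times m$ standard Gaussian matrix $G$ is independent of $Y$ and of the true predictors. We condition on the latter two.

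Use the weights $w_i=\sigma'(\hat\eta_{il})$. Let $A_l$ be $\operatorname{diag}(w)^{1/2}$ followed by the projection orthogonal to $\operatorname{diag}(w)^{1/2}V_{j_*}$. Then $\|A_l\|\le1$ and $\operatorname{tr}A_l'A_l\ge\omega_l-s-1$. For small $\varepsilon$, Gaussian concentration and a net in $\mathbb R^m$ show that, outside probability $e^{-c(\delta)n}$,

$$
\|A_lGb\|^2\ge(1-\delta)\omega_l\|b\|^2\ \text{ for all }b,\qquad\hat S_l:=\frac{\|G'\hat e_l\|^2}{(1-\delta)\omega_l}\le\frac{R^2}{16}.
$$

For small $\varepsilon$, these bounds hold simultaneously for all $l$ and all such $j$, outside a summable probability.

For $v=v_*+Gb$ with $v_*\in V_{j_*}$, we obtain $|\hat e_l'v|\le\hat S_l^{1/2}\|v\|_w$. By (6.5) at $\eta=\hat\eta_l$, the deviance of response $l$ decreases by at most $\hat S_l/(1-\delta)$. Thus

$$
\mathcal D_{j_*}-\mathcal D_j\le(1-\delta)^{-2}\operatorname{tr}(G'\Xi G).
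$$

The trace is a weighted sum of chi-squared variables. It exceeds $(1+\delta)m\operatorname{tr}\Xi$ with probability at most $\exp(-c\delta^2mp/\|\Xi\|)$. By (6.7), this is summable over the at most $k^m$ models, over $m$ and over $n$. Rescaling $\delta$ completes the proof. $\square$

## 7. Conclusion and discussion

The consistency of AIC with many responses does not depend on the algebra of the linear model. For logistic regression with normal predictors, under (A1)–(A5), over-specification is governed by the single number $a_*$. This number is the largest average reduction in deviance, per response, that a spurious variable can produce.

Several questions remain open. For exhaustive search with strong signals that share a direction, we have placed the threshold between $a_*$ and $7/2$ but have not identified it. The smallest universally safe penalty lies between $4\log2$ and $7/2$. The boundary case $a=a_*$ and true models of size proportional to $n$ are not covered. Normality of the predictors is used throughout, most essentially in (5.2), and other designs would need a substitute for that step.
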